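# Polynomial Algorithms and Hölder Retractions for Uniformly Lipschitzian Mappings below π/2, with Exponents of Sharp Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a Lipschitz self-mapping, with bounded orbits, of a closed convex subset of a real Hilbert space. Suppose that the Lipschitz constants of its iterates have upper limit at most $k$, where $1<k<\pi/2$. We give an explicit exponent $\alpha(k)>1.4(\pi/2-k)$ with two properties. First, there is a retraction onto the fixed-point set that is $\alpha(k)$-Hölder on bounded sets. Second, for each $\alpha'<\alpha(k)$, a deterministic algorithm with bounded output reaches residual $O(N^{-\alpha'})$ in $N$ evaluations of $T$, independently of the dimension. In infinite dimensions, we prove that the order $\pi/2-k$ is optimal as $k\uparrow\pi/2$, both for retractions and for deterministic algorithms with bounded output. In particular, such algorithms attain a polynomial rate on the class of uniformly $k$-Lipschitzian mappings with a fixed point exactly when $k<\pi/2$.

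**Keywords:** uniformly Lipschitzian mapping; asymptotically nonexpansive mapping; oracle complexity; Hölder retraction; Polyak–Łojasiewicz inequality

---

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ satisfy

$$\|T^nu-T^nv\|\le(1+\theta_n)\|u-v\|\qquad\forall u,v\in C,\ n\ge1,\tag{1}$$

with $\theta_n\ge0$. The mapping is *asymptotically nonexpansive* if $\theta_n\to0$, and *uniformly $k$-Lipschitzian* if $1+\theta_n\le k$ for all $n$. We write $\mathrm{Fix}(T)$ for its fixed-point set.

In 2019, Ceng, Qin, Shehu and Yao [1] studied a variational inequality coupled with fixed-point problems, one of which involves an asymptotically nonexpansive $T$. Their first method ends each iteration with

$$x_{n+1}=\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^nz_n.\tag{2}$$

Their convergence criterion requires $\theta_n/\alpha_n\to0$ and $T^nx_n-T^{n+1}x_n\to0$, and it gives no rate. This leaves a basic question: how much expansion in (1) can an algorithm tolerate, and at what cost in evaluations of $T$?

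For nonexpansive mappings, Halpern's iteration has residual $O(1/N)$, and this order is optimal [2,3]. For bounded $C$ and $\sum\theta_n<\infty$, Kohlenbach and Leuştean [4] showed that one of the first $O(\varepsilon^{-2})$ modified Mann iterates has residual below $\varepsilon$. The $n$th step of that iteration costs $n$ evaluations. For general Lipschitz mappings with constant above one, lower bounds exponential in the dimension are known [5]. Diakonikolas [6] asked which expansive mappings remain tractable and gave polynomial algorithms for gradually expansive ones. Bravo, Cominetti and Lee [7] optimized Halpern's iteration for Lipschitz mappings.

On the other hand, the existence theory reaches well beyond $\theta_n\to0$. For bounded $C$, Goebel and Kirk [8] obtained fixed points of uniformly $k$-Lipschitzian mappings when $k<\sqrt5/2$, and Lifshitz [9] did so when $k<\sqrt2$. Baillon [10] gave a fixed-point-free example with $k=\pi/2$. Very recently, two preprints [11,12] showed that $\pi/2$ is the exact threshold, using invariant means and their variances. For $k<\sqrt2$, Wiśnicki [13] had proved that $\mathrm{Fix}(T)$ is a Hölder retract of $C$.

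This paper gives a quantitative theory for the whole range. For $1<k<\pi/2$, define $\phi\in(0,\pi/2)$, $q$ and $\alpha(k)$ by

$$k=\cos\phi+\phi\sin\phi,\qquad q=\sin\phi,\qquad \alpha(k)=\frac{\log(1/q)}{\log(k/q)}.\tag{3}$$

Suppose that $\limsup(1+\theta_n)\le k$ and that $T$ has a bounded orbit. Theorem 1 gives a retraction onto $\mathrm{Fix}(T)$ that is $\alpha(k)$-Hölder on bounded sets. Theorem 2 gives a dimension-free residual bound $O(N^{-\alpha'})$ for every $\alpha'<\alpha(k)$. Theorem 3 shows that, in infinite dimensions, neither exponent can exceed a constant multiple of $\pi/2-k$ near $\pi/2$. The algorithmic lower bound concerns deterministic methods whose output stays bounded; their queries are unrestricted.

Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the retraction, the algorithm and the lower bounds. Section 4 gives applications, including one to scheme (2).

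## 2. Preliminaries

We write $A\lesssim B$ when $A$ is at most an absolute constant times $B$. A subscript on $O(\cdot)$ indicates further dependence.

A *deterministic $N$-evaluation algorithm* evaluates $T$ at no more than $N$ points and then returns a point. Each of these points is an arbitrary function of the earlier answers.

Lipschitz curves in a Hilbert space are differentiable almost everywhere. Differentials such as $du$ denote derivatives along such curves. We also use a gluing principle: a continuous mapping on a Hilbert space that is $k$-Lipschitz on a closed set, and locally $k$-Lipschitz off that set, is $k$-Lipschitz. To see this, split a segment at its first and last points in the set.

**Lemma 1.** *The function $\alpha$ is continuous on $(1,\pi/2)$, tends to $1$ as $k\downarrow1$, and satisfies $\alpha(k)>1.4(\pi/2-k)$.*

**Proof.** We have $dk/dq=\phi\in(0,\pi/2)$, so $q$ increases continuously from $0$ to $1$. This gives the first two claims. It also gives $\log(1/q)\ge1-q\ge l:=1-2k/\pi$. The function $l+\log k$ increases on $(1,\pi/2)$ to $\log(\pi/2)$. Hence
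$$\alpha(k)\ge\frac{l}{l+\log k}\ge\frac{2(\pi/2-k)}{\pi\log(\pi/2)}>1.4(\pi/2-k).\qquad\square$$

Put $t_*=\phi q/k$, so that $1-t_*=\cos\phi/k>0$. Let $\operatorname{av}_t$ denote the average over $t\in[0,t_*]$.

**Lemma 2.** *Every Lipschitz curve $X:[0,1]\to H$ satisfies*
$$\frac{k\phi}{q}\operatorname{av}_t\|X(t)\|^2\le\int_0^1\|X'\|^2-k\cos\phi\,\|X(1)\|^2+2k\langle X(0),X(1)\rangle.\tag{4}$$

**Proof.** Put $\omega=k/q$ and $\mathcal Q(X)=\int_0^1\|X'\|^2-\omega^2\int_0^{t_*}\|X\|^2$. Let $v_0=\cos\omega t$ and $v_1=q\sin\omega t$ on $[0,t_*]$, and continue both affinely as $C^1$ functions on $[0,1]$. They solve $v''+\omega^21_{[0,t_*]}v=0$, and
$$v_0(0)=v_1(1)=1,\qquad v_0(1)=v_1(0)=0,$$
$$v_0'(0)=0,\qquad v_0'(1)=-k,\qquad v_1'(0)=k,\qquad v_1'(1)=k\cos\phi .$$
The curve $Y=X-v_0X(0)-v_1X(1)$ vanishes at both ends. Integration by parts gives
$$\mathcal Q(X)=\mathcal Q(Y)+k\cos\phi\,\|X(1)\|^2-2k\langle X(0),X(1)\rangle .$$
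Since $v_0>0$ on $[0,1)$ and $\|Y(t)\|/(1-t)$ is bounded, another integration by parts gives $\mathcal Q(Y)=\int_0^1\|Y'-(v_0'/v_0)Y\|^2\ge0$. Finally, $\omega^2t_*=k\phi/q$. $\square$

Inequality (4) will be used together with the identity

$$k^2-k\cos\phi=\frac{k\phi}{q}\,q^2.\tag{5}$$

## 3. Main Results

In Sections 3.1 and 3.2 the following conditions are in force.

- $T:C\to C$ satisfies (1), with $\limsup(1+\theta_n)\le k$ and $1<k<\pi/2$.
- $T$ has a bounded orbit.

Put $L=\sup_n(1+\theta_n)$. Since $L<\infty$, the orbits of the points of any bounded set are uniformly bounded.

### 3.1. The retraction

**Theorem 1.** *There is a retraction $R:C\to\mathrm{Fix}(T)$ that is $\alpha(k)$-Hölder on every bounded subset of $C$.*

**Proof.** Consider the real functions on $C$ that are Lipschitz on bounded sets. By a *mean* we understand a positive normalized linear functional on these functions that depends only on their values on some bounded set. A mean $\mu$ has a barycenter $b\in C$ and a variance $V=\mu(\|\cdot-b\|^2)$. They satisfy $\mu(\|\cdot-v\|^2)=V+\|b-v\|^2$ for all $v$.

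Fix a Banach limit $\mathrm{LIM}$. For $x\in C$, define means $\mu_j=\mu_j^x$, with barycenters $b_j$ and variances $V_j$, by
$$\mu_0(f)=\mathrm{LIM}_n\,f(T^nx),\qquad
\mu_{j+1}(f)=\mathrm{LIM}_n\ \mu_j\Big(u\mapsto\operatorname{av}_tf\big(T^n((1-t)b_j+tu)\big)\Big).$$
Each of them is invariant: $\mu_j(f\circ T)=\mu_j(f)$.

**Step 1. The variances decrease geometrically.** Apply (4) to $X(t)=T^n((1-t)b_j+tu)-b_j$, whose speed is at most $(1+\theta_n)\|u-b_j\|$. Then apply $\mu_j$ in the variable $u$. By invariance, $\|X(1)\|^2$ has mean $V_j$ and $\langle X(0),X(1)\rangle$ has mean zero. Taking $\mathrm{LIM}_n$ and using (5), we obtain
$$V_{j+1}+\|b_{j+1}-b_j\|^2\le q^2V_j .$$
Thus $Rx:=\lim b_j$ exists, and $\|Rx-b_j\|\le q^{j+1}\sqrt{V_0}/(1-q)$.

Invariance also gives $\|Tb_j-b_j\|\le\mu_j(\|Tb_j-T(\cdot)\|)\le L\sqrt{V_j}$. Hence $Rx\in\mathrm{Fix}(T)$. If $x$ is fixed, every $\mu_j$ is evaluation at $x$, so $Rx=x$.

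**Step 2. Dependence on the starting point.** Let $d_j$ be the supremum of $|\mu_j^x(f)-\mu_j^y(f)|$ over all $1$-Lipschitz $f$. Then $d_0\le k\|x-y\|$ and $\|b_j^x-b_j^y\|\le d_j$.

For such an $f$, the function $\operatorname{av}_tf(T^n((1-t)b+tu))$ has Lipschitz constant at most $(1+\theta_n)t_*/2$ in $u$, and at most $(1+\theta_n)(1-t_*/2)$ in $b$. Therefore $d_{j+1}\le kd_j$.

The variance $V_0$ is bounded on each bounded set. On such a set there is consequently a constant $M$ with
$$\|Rx-Ry\|\le k^{j+1}\|x-y\|+Mq^j\qquad\forall j\ge0 .$$
For $0<\|x-y\|\le1$, choose $j$ with $(q/k)^{j+1}<\|x-y\|\le(q/k)^j$. Both terms are then at most a constant times $\|x-y\|^{\alpha(k)}$. For $\|x-y\|>1$, take $j=0$. $\square$

### 3.2. The algorithm

Fix $0<\alpha'<\alpha(k)$. By Lemma 1 we may increase $k$ slightly and assume that $1+\theta_n\le k$ for all $n\ge n_0$, for some $n_0\ge1$.

We first need a finite version of Step 1 above. Let $\mathcal T$ be a self-mapping of a convex subset of a Hilbert space such that $\mathcal T^n$ is $k$-Lipschitz for $n\ge n_0$. Put $I_M=\{n_0,\dots,n_0+M-1\}$. Let $b_M(y)$ and $V_M(y)$ be the mean and variance of the points $\mathcal T^ny$, $n\in I_M$.

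For $n_0\le M'\le M$, $b=b_M(y)$ and $i\in I_M$, put $y_{i,t}=(1-t)b+t\mathcal T^iy$ and

$$G(i)=k^2\|\mathcal T^iy-b\|^2+\frac1{M'}\sum_{n\in I_{M'}}\Big(2k\langle\mathcal T^nb-b,\mathcal T^{n+i}y-b\rangle-k\cos\phi\,\|\mathcal T^{n+i}y-b\|^2\Big).\tag{6}$$

**Lemma 3.** *If the orbits of $y$ and $b$ stay within distance $D$ of $b$, then*
$$\operatorname{av}_tV_{M'}(y_{i,t})\le\frac q{k\phi}G(i)\quad\forall i\in I_M,\qquad
\min_{i\in I_M}\frac q{k\phi}G(i)\le q^2V_M(y)+O(D^2M'/M).$$

**Proof.** For the first inequality, apply (4) to $X(t)=\mathcal T^ny_{i,t}-b$ and average over $n\in I_{M'}$. For the second, average (6) over $i\in I_M$. Since $n\le2M'$, replacing $n+i$ by $i$ changes this average by $O(D^2M'/M)$. After the replacement the inner product has average zero, and (5) finishes the proof. $\square$

Each use of Lemma 3 shortens the time window by a large factor. To keep this loss out of the exponent, we apply the lemma to slowly varying curves that follow an orbit of $T$.

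Fix integers $J\ge1$ and $\sigma\ge2$, and let $Q=\lceil(k/q)^J\rceil$. Given $x\in C$ and a multiple $m'\ge n_0$ of $\sigma$, put
$$m=Qm',\qquad \ell=m'/\sigma,\qquad M_j=4m'\sigma^{J-j},\qquad \nu_j=2jM_0,\qquad \Lambda=\sigma^2\nu_{J+1},$$
and let $p(\nu)=T^\nu x$.

A *curve* is a map $y:\{0,\dots,\Lambda-1\}\to C$. We use the Hilbert norm $\|y\|^2=\Lambda^{-1}\sum_\nu\|y(\nu)\|^2$. Define
$$(\mathcal Ty)(0)=x,\qquad(\mathcal Ty)(\nu)=Ty(\nu-1)\quad(\nu\ge1).$$
Then $\mathcal Tp=p$, and $\mathcal T^n$ is $(1+\theta_n)$-Lipschitz. The *rounding* $[y]_j$ equals $p(\nu)$ for $\nu<\nu_j$ and $y(\ell\lfloor\nu/\ell\rfloor)$ for $\nu\ge\nu_j$. Once $p$ is known, the first $n$ iterates of a rounded curve cost at most $n\Lambda/\ell$ evaluations of $T$.

---

**Algorithm 1: One round of orbit averaging**

**Initial Step:** Given $x$ and $m'$, put $\tilde y(\nu)=\frac1m\sum_{n=0}^{m-1}p(\nu+n)$ and $y_0=[\tilde y]_0$.

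**Iteration Steps:** For $j=0,\dots,J-1$, use the notation of (6) with $y=y_j$, $M=M_j$ and $M'=M_{j+1}$.

*Step 1.* Choose $i\in I_M$ minimizing (6), with $\mathcal T^n[b]_{j+1}$ in place of $\mathcal T^nb$.

*Step 2.* Among the curves $[y_{i,t}]_{j+1}$ with $t\in\{t_*/\sigma,2t_*/\sigma,\dots,t_*\}$, let $y_{j+1}$ minimize $V_{M'}$.

**Output:** Among the points $T^iy_J(\nu)$ with $i\in I_{2m'}$ and $\nu\ge\nu_J$, return a point $z$ minimizing
$$d(z)=\frac1{2m'}\sum_{n=0}^{2m'-1}\|T^nz-z\|.$$

---

Write $r_m(x)=\max_{n\le m}\|T^nx-x\|$. Below, the constants in $O_J$ depend only on $J$, $k$ and $L$.

**Lemma 4.** *There is a constant $K_0$, depending only on $k$ and $L$, with the following property. For each $J$ one can fix $\sigma$ so that Algorithm 1 uses $O_J(m')$ evaluations and*
$$r_{m'}(z)\le K_0q^Jr_m(x).$$
*Moreover, $z$ lies within $O_J(r_m(x))$ of a point of the orbit of $x$.*

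**Proof.** Put $\rho=r_m(x)$ and $w=L\rho\ell/m\le L\rho/\sigma$. Until $\sigma$ is fixed, all constants are independent of it.

**Step 1. The curves vary slowly.** Call $y$ *$j$-slow* if $\|y(\nu)-y(\nu')\|\le k^jw$ whenever $\nu,\nu'\ge\nu_j$ and $|\nu-\nu'|\le\ell$. We have
$$\|\tilde y(\nu+1)-\tilde y(\nu)\|\le L\rho/m,\qquad\|\tilde y(\nu)-p(\nu)\|\le L\rho .$$
So $\tilde y$ is $0$-slow, and $\|y_0-p\|\le2L\rho$.

Convex combinations and the rounding $[\cdot]_j$ preserve $j$-slowness. If $y$ is $j$-slow and $n_0\le i\le2M_0$, then $\mathcal T^iy$ is $(j+1)$-slow. Hence $y_j$ is $j$-slow, and the curves $b$ and $y_{i,t}$ built from it are $(j+1)$-slow.

By induction, all these curves and their orbits stay within $O_J(\rho)$ of $p$ at every $\nu$. Each rounding therefore changes a curve, in norm, by at most
$$k^Jw+O_J(\rho)\sqrt{\nu_J/\Lambda}=O_J(\rho/\sigma).$$

**Step 2. The variance decreases.** Rounding changes $G(i)$ and $V_{M'}(y_{i,t})$ by $O_J(\rho^2/\sigma)$. Moving $t$ to a nearest grid point changes $V_{M'}(y_{i,t})$ by the same order. Since $M'/M=1/\sigma$, Lemma 3 gives
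$$V_{M_{j+1}}(y_{j+1})\le q^2V_{M_j}(y_j)+O_J(\rho^2/\sigma).$$
Also $V_{M_0}(y_0)\le(2kL\rho)^2$, because $p$ is fixed by $\mathcal T$. We can thus fix $\sigma$, depending only on $J,k,L$, so that
$$V:=V_{4m'}(y_J)\le(3kLq^J\rho)^2 .$$

**Step 3. Passing from a curve to a point.** The average of $\|\mathcal T^{i+n}y_J-\mathcal T^iy_J\|^2$ over $i\in I_{2m'}$ and $0\le n<2m'$ is at most $8V$. Fix $i$ for which the average over $n$ is at most $8V$, and put $y'=\mathcal T^iy_J$.

The curve $y'$ is $(J+1)$-slow, and $2m'=2\sigma\ell$. So for $\nu_{J+1}\le\nu<\Lambda-2m'$ and $n<2m'$,
$$\|T^ny'(\nu)-y'(\nu)\|\le\|(\mathcal T^ny')(\nu+n)-y'(\nu+n)\|+2\sigma k^{J+1}w .$$
The last term equals $2k^{J+1}L\rho/Q\le2kLq^J\rho$. There are at least $\Lambda/2$ such indices $\nu$, so one of them satisfies
$$d(y'(\nu))\le4\sqrt V+2kLq^J\rho\le14kLq^J\rho .$$
The point $y'(\nu)=T^iy_J(\nu-i)$ is an output candidate. Hence $d(z)$ obeys the same bound.

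For $n\le m'$, average the inequality $\|T^nz-z\|\le L\|T^lz-z\|+\|T^{n+l}z-z\|$ over $0\le l<m'$. This gives $r_{m'}(z)\le2(L+1)d(z)$, which is the required estimate.

The claim on the location of $z$ follows from Step 1. Finally, the algorithm computes $O_J(m')$ points of the orbit of $x$ and $O_J(1)$ orbits of rounded curves, each of length at most $4M_0$. Since $\Lambda/\ell=O_J(1)$, the cost is $O_J(m')$. $\square$

**Theorem 2.** *Let $0<\alpha'<\alpha(k)$. There are a constant $M$ and a deterministic algorithm, depending only on $\alpha'$, $k$ and $\{\theta_n\}$, with the following property. Given $x_0\in C$ and $N\ge1$, the algorithm makes at most $N$ evaluations of $T$ and returns $z\in C$ such that*

$$\|z-Tz\|\le MN^{-\alpha'}\|x_0-x^*\|,\qquad\|z-x^*\|\le M\|x_0-x^*\|\qquad\forall x^*\in\mathrm{Fix}(T).\tag{7}$$

**Proof.** By (3), we can choose $J$ so large that $K_0q^J\le Q^{-\alpha'}$. Take $\sigma$ from Lemma 4. For an integer $s\ge0$, put $m_l=\sigma n_0Q^{s-l}$ for $0\le l\le s$. Obtain $x_{l+1}$ from $x_l$ by Algorithm 1 with $m'=m_{l+1}$.

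The total cost is at most $K_1Q^s$, with $K_1$ independent of $s$. Take the largest $s$ with $K_1Q^s\le N$, or $s=0$ if there is none, and return $z=x_s$.

Since $r_{m_0}(x_0)\le(L+1)\|x_0-x^*\|$, Lemma 4 gives
$$r_{m_l}(x_l)\le(L+1)Q^{-\alpha'l}\|x_0-x^*\| .$$
The case $l=s$ yields the first inequality in (7).

Each $x_{l+1}$ lies within $O_J(r_{m_l}(x_l))$ of some point $T^{i_l}x_l$. Telescoping shows that $z$ lies within $L\sum_lO_J(r_{m_l}(x_l))$ of $T^{i_0+\dots+i_{s-1}}x_0$. The sum is dominated by a geometric series, and the second inequality follows. $\square$

### 3.3. Sharpness

The lower bounds need two constructions. The first is a smooth function that satisfies a Polyak–Łojasiewicz inequality and whose zero set is a snowflake, that is, a Euclidean set with its metric raised to a power $\beta<1$. The essential point is that the constant in the inequality is linear in $\beta$ and independent of the dimension.

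Let either $X=\mathbb R^d$ and $P=X\times[0,\infty)$, or $X=[0,1]$ and $P=X\times[0,1]$. Write $|\cdot|$ for the Euclidean norm.

**Lemma 5.** *There are absolute constants $\beta_0\in(0,1/2]$ and $c_0>0$ with the following property. For $0<\beta\le\beta_0$ there are a separable Hilbert space $B$ and a map $F:P\to B$, with $F(0,0)=0$ and with $F(P)$ spanning a dense subspace, such that*

$$\|F(x,a)-F(x',a')\|^2=2(a+a'+2|x-x'|^2)^\beta-(2a)^\beta-(2a')^\beta.\tag{8}$$

*There is also a differentiable function $f_0:B\to[0,\infty)$ such that:*

*(i) $\nabla f_0$ is $72$-Lipschitz, and $u-\frac1{24}\nabla f_0(u)\in\overline{\mathrm{conv}}\,F(P)$ for all $u$;*

*(ii) the zero set of $f_0$ is $Z=F(X\times\{0\})$, and $\mathrm{dist}(u,Z)^2\lesssim f_0(u)$;*

*(iii) $\|\nabla f_0\|^2\ge c_0\beta f_0$;*

*(iv) each isometry $S$ of $X$ onto itself induces an affine isometry $\hat S$ of $B$, with $\hat SF(x,a)=F(Sx,a)$ and $f_0\circ\hat S=f_0$.*

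**Proof. Step 1. Construction.** The Gaussian kernel is positive definite [14]. So there is a map $E$ from $\mathbb R^d$ into a Hilbert space with $\langle E(x),E(x')\rangle=e^{-|x-x'|^2}$. For $\xi=(x,a)$ and $t>0$, consider the rank-one operator
$$\varrho_t(\xi)=e^{-ta}E(\sqrt t\,x)\otimes E(\sqrt t\,x).$$
The measure $\omega(dt)=\frac{\beta}{\Gamma(1-\beta)}t^{-1-\beta}dt$ satisfies $\int_0^\infty(1-e^{-tA})\,\omega(dt)=A^\beta$.

Put $F(\xi)=(\varrho_t(\xi)-\varrho_t(0,0))_{t>0}$, regarded as an element of $L^2(\omega)$ with values in the Hilbert–Schmidt operators. Then (8) holds. Let $B$ be the closed span of $F(P)$.

For four points $\xi_i=(x_i,a_i)$, with indices modulo $4$, put
$$\mathsf Q=\sum_{i=1}^4\big(a_i+|x_i-x_{i+1}|^2\big).$$
Note that $\mathsf Q\ge|x_i-x_j|^2$ for all $i,j$.

Consider probability measures $\mu$ on $P$ with $\int\|F\|^2d\mu<\infty$. Write $\bar\mu=\int F\,d\mu$, and let $\mathbb E$ denote expectation over independent samples from $\mu$. Define
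$$\Phi(\mu)=\mathbb E\big[\mathsf Q^\beta-\tfrac34a_1^\beta\big]\ge\tfrac14\mathbb E\,\mathsf Q^\beta,\qquad
f_0(u)=\min_\mu\big\{\Phi(\mu)+12\|u-\bar\mu\|^2\big\}.$$

The minimum is attained. Indeed, by (8) the variance of $F$ is at most $2\mathbb E\,\mathsf Q^\beta$, so $\int\|F\|^2d\mu$ is bounded along a minimizing sequence. Since $\|F\|$ has compact sublevel sets, the sequence is tight. Along a weakly convergent subsequence the barycenters converge, by uniform integrability, and $\Phi$ is lower semicontinuous.

**Step 2. Properties (i), (ii) and (iv).** With $\varrho_t(\mu)=\int\varrho_t\,d\mu$, we have
$$\mathbb E\,\mathsf Q^\beta=\int\big(1-\operatorname{tr}\varrho_t(\mu)^4\big)\,\omega(dt),\qquad0\le\varrho_t(\mu)\le I .$$
For $0\le\varrho\le I$, the second derivative of $\operatorname{tr}\varrho^4$ in a self-adjoint direction $D$ is
$$8\operatorname{tr}(\varrho^2D^2)+4\operatorname{tr}(\varrho D\varrho D)\le12\|D\|_{HS}^2 .$$
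Hence $\Phi(\mu)+6\|\bar\mu\|^2$ is convex in $\mu$, and the minimized functional is $12$-strongly convex with respect to $\bar\mu$. The optimal $\bar\mu$ is therefore unique and is a $2$-Lipschitz function of $u$. It follows that $\nabla f_0(u)=24(u-\bar\mu)$, which proves (i).

By (8) and Jensen's inequality,
$$\mathrm{dist}(\bar\mu,Z)^2\le\mathbb E\|F(\xi_1)-F(x_2,0)\|^2\le4\,\mathbb E\,\mathsf Q^\beta\le16\,\Phi(\mu).$$
Also $\Phi$ vanishes on the Dirac measures at points of $X\times\{0\}$. This proves (ii). Property (iv) follows from the invariance of (8) and of $\mathsf Q$.

To prove (iii), fix $u$ and a minimizer $\mu$, and put $e=\nabla f_0(u)$. The first variation shows that $\mu$-almost every $\xi=(x,a)$ minimizes
$$\Theta(\xi)=4\,\mathbb E\,\mathsf Q(\xi,\xi_2,\xi_3,\xi_4)^\beta-\tfrac34a^\beta-\langle e,F(\xi)\rangle$$
over $P$. Let $x_0\in X$ be a geometric median, that is, a minimizer of $x\mapsto\mathbb E(|x_1-x|-|x_1|)$. Write $r=|x-x_0|$. Fix any $R>0$ with $\|e\|^2\le\beta R^\beta$.

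**Step 3. Every minimizer of $\Theta$ with $r^2>R$ satisfies $r^2\lesssim a$.** We may assume that $a<r^2$. Let $m$ be the probability that $|x_1-x|\le r/11$. Comparing $x$ with the median gives $0\le-\frac9{11}mr+(1-m)r$. So $m\le11/20$, and $4m^3<2/3$.

Replace $a$ by $r^2$, and put $\Delta=r^{2\beta}-a^\beta$. By concavity, $\mathsf Q^\beta$ increases by at most $\Delta$. If one of $x_2,x_3,x_4$ is farther than $r/11$ from $x$, then $\mathsf Q\ge r^2/121$, and the increase is at most $121\beta r^{2\beta}$. By (8), $F$ moves by at most $\sqrt{2\Delta}$. Minimality gives
$$0\le484\beta r^{2\beta}+\big(\tfrac23-\tfrac34\big)\Delta+\|e\|\sqrt{2\Delta}\le484\beta r^{2\beta}-\tfrac1{24}\Delta+12\|e\|^2 .$$
Thus $a^\beta\ge(1-c_1\beta)r^{2\beta}$, where $c_1=24\cdot496$. Taking $\beta_0=1/(2c_1)$, we obtain $r^2\le e^{2c_1}a$.

**Step 4. Dilation about the median.** Let $A$ be the set of minimizers of $\Theta$ with $\max(a,r^2)>R$. On $A$ we have $a>0$ and $r^2\lesssim a$. Almost every point outside $A$ has $a,r^2\le R$.

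Let $\mathcal D_i$ be the derivative at $t=1$ along the dilation $(x,a)\mapsto(x_0+t(x-x_0),t^2a)$ of the $i$th variable. Then
$$\sum_{i=1}^4\mathcal D_i\mathsf Q=2\mathsf Q,\qquad|\mathcal D_i\mathsf Q|\le2a_i+4r_i\sqrt{\mathsf Q}.$$
For $\xi_i\in A$ this gives $|\mathcal D_i\mathsf Q|\lesssim\mathsf Q$. For $\xi_i\notin A$ it gives $|\mathcal D_i\mathsf Q|\le\mathsf Q/16$ as soon as $\mathsf Q\ge c_2R$, with $c_2$ absolute. Treating the cases $\mathsf Q\ge c_2R$ and $\mathsf Q<c_2R$ separately, we find that almost surely

$$\sum_{i:\,\xi_i\in A}\mathcal D_i(\mathsf Q^\beta)\ge\tfrac74\beta\,\mathsf Q^\beta-O(\beta R^\beta).\tag{9}$$

By (8), the squared speed of $F$ along the dilation at a point of $A$ is
$$4\beta(2a)^{\beta-1}r^2+\beta(1-\beta)(2a)^\beta\lesssim\beta a^\beta .$$
Dilations with $t\le1$ stay in $P$, and they cannot lower $\Theta$ at a minimizer. So for $\xi\in A$,
$$4\,\mathbb E\,\mathcal D_1(\mathsf Q^\beta)(\xi,\xi_2,\xi_3,\xi_4)-\tfrac32\beta a^\beta\lesssim\|e\|\sqrt{\beta a^\beta}.$$
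Differentiation under the expectation is justified by $|\mathcal D_1\mathsf Q|\lesssim\mathsf Q$. Integrate over $A$, and use (9), cyclic symmetry and $a_1\le\mathsf Q$. After division by $\beta$ we get
$$\mathbb E\,\mathsf Q^\beta\lesssim R^\beta+\sqrt{R^\beta\,\mathbb E\,\mathsf Q^\beta}.$$
Hence $\Phi(\mu)\le\mathbb E\,\mathsf Q^\beta\lesssim R^\beta$. Letting $R^\beta\downarrow\|e\|^2/\beta$ gives
$$f_0(u)=\Phi(\mu)+\|e\|^2/48\lesssim\|e\|^2/\beta.\qquad\square$$

The second construction turns such a function into a mapping with constant below $\pi/2$. Over each point $u$ we use Baillon's map from a ball of radius about $\sqrt{f(u)}$ onto a hemisphere [10]. At the same time we move $u$ downhill, which shrinks the hemisphere.

Let $Uy=(0,y)$ be the right shift on $\ell_2$. For $\eta\ge0$, write $y=c(y)+w(y)$, where $c(y)$ truncates each coordinate to $[-\eta,\eta]$. For $\varepsilon\ge0$ and $0<\lambda\le1/32$, define
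$$\varphi=0\ \text{ on }[0,\varepsilon],\qquad\varphi(\varepsilon+r)=r+\varepsilon^\lambda r^{1-\lambda}\quad(r\ge0).$$

**Lemma 6.** *There is an absolute constant $\lambda\in(0,1/32]$, and for each $\kappa\in(0,\lambda]$ a number $\eta_\kappa>0$, with the following property. Let $f\ge0$ be a function on a Hilbert space $B$, with $2\lambda$-Lipschitz gradient and $\|\nabla f\|^2\ge4\kappa f$. Put $h=\sqrt f$. Let $\varepsilon\ge0$, $\eta=\eta_\kappa\varepsilon$, and*
$$\mathcal S=\{(u,y)\in B\times\ell_2:\ \|w(y)\|\ge\varphi(h(u))\}.$$
*Then there is a $(\pi/2-\kappa/20)$-Lipschitz map $W:B\times\ell_2\to\mathcal S$ with $W(u,y)=(u,Uy)$ on $\mathcal S$.*

*The first component of $W(u,y)$ is obtained from $u$ by at most two steps of the form $v\mapsto v-t\nabla f(v)$. If $\varepsilon=0$, one step with $0\le t\le1$ suffices, and the second component has norm at most $\max(\|y\|,h(u))$.*

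**Proof. Step 1. The radius function.** Since $f\ge0$, we have $\|\nabla f\|^2\le4\lambda f$. So on $\{h>0\}$,
$$\kappa\le\|\nabla h\|^2\le\lambda,\qquad h\,\|d\nabla h\|\le2\lambda\|du\| .$$
At a point $h=\varepsilon+r$ with $r>0$, direct computation gives
$$\varphi'\ge1,\qquad\varphi\le2r\varphi',\qquad r|\varphi''|\le\lambda\varphi',\qquad r\varphi'^2\le4h .$$
In particular $\varphi\varphi'\le8h$. Put $g=\varphi\circ h$. On $\{g>0\}$, put $p=\nabla g$ and $s=\|p\|$. The preceding bounds yield

$$s^2\ge\kappa,\qquad g\,\|dp\|\le16\lambda(1+s^2)\|du\|.\tag{10}$$

**Step 2. A map onto the hemisphere.** For $0\le\rho<g(u)$, put
$$\tau=\rho/g,\qquad\gamma=\arctan s,\qquad m=\sqrt{\frac{1+s^2\tau^2}{1+s^2}},\qquad\psi=\frac\pi2\,\frac{\arctan(s\tau)}{\gamma}.$$
With $\delta=16\lambda$, define

$$u^+=u-(1+\delta)(1-m)\,g\,\frac p{s^2},\qquad(\zeta,\rho^+)=mg\,(\cos\psi,\sin\psi).\tag{11}$$

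We claim that

$$g(u^+)\le mg(u).\tag{12}$$

Put $v=(1-m)\varphi/\varphi'$. Since $1-m\le s^2$, we have $v\le8h\|\nabla h\|^2\le h$. The Lipschitz bound on $\nabla f$ gives
$$f(u^+)\le h^2-2(1+\delta)vh+\lambda(1+\delta)^2v^2/\|\nabla h\|^2\le h^2-2vh\le(h-v)^2 .$$
If $h-v\le\varepsilon$, then $g(u^+)=0$. Otherwise, concavity of $\varphi$ on $[\varepsilon,\infty)$ gives $g(u^+)\le\varphi-v\varphi'=m\varphi$. This proves (12).

**Step 3. The differential of (11).** First suppose that $\delta=0$ and that $g(u)=su_1$ is linear. Let $(\mathsf r,\vartheta)$ be polar coordinates in the $(u_1,\rho)$-plane, so that $0\le\vartheta<\gamma$. Then (11) reads
$$u_1^+=\mathsf r\cos\gamma,\qquad(\zeta,\rho^+)=\mathsf r\sin\gamma\,(\cos\psi,\sin\psi),\qquad\psi=\frac{\pi\vartheta}{2\gamma}.$$
Split $(du,d\rho)$ into its angular component, of length $b$, and the orthogonal remainder, of length $a$. Their images are orthogonal and have lengths $K_\gamma b$ and $a$, where $K_\gamma=\frac\pi2\frac{\sin\gamma}\gamma$. The image of the angular component lies in the $(\zeta,\rho^+)$-plane. Also $\|du\|\le e:=a+b\sin\gamma$.

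In the general case, the differential is that of the tangent linear model, plus terms due to $\delta$ and to $dp$. At fixed $\tau\in[0,1]$ we have

$$\Big\|\partial_p\frac{(1-m)p}{s^2}\Big\|\lesssim\frac1{1+s^2},\qquad|\partial_sm|+m|\partial_s\psi|\lesssim\frac{\sin\gamma}{1+s^2}.\tag{13}$$

For $s\le1$, these bounds hold because $(1-m)/s^2$, $m$ and $\psi$ are smooth functions of $(\tau,s^2)\in[0,1]^2$. For $s\ge1$, they follow from
$$|\partial_sm|\le s(1+s^2)^{-3/2},\qquad|\partial_s\psi|\lesssim\frac\tau{1+s^2\tau^2}+\frac1{s^2},\qquad\frac{m\tau}{1+s^2\tau^2}\le\frac1{s^2}.$$

By (10) and (13), the additional terms have size $O(\lambda e)$ in $du^+$ and size $O(\lambda e\sin\gamma)$ in $(d\zeta,d\rho^+)$. Only the latter can affect the angular direction. Therefore
$$\begin{aligned}\|(du^+,d\zeta,d\rho^+)\|^2&\le\big(a+O(\lambda e)\big)^2+\big(K_\gamma b+O(\lambda e\sin\gamma)\big)^2\\&\le a^2+K_\gamma^2b^2+O(\lambda)(a^2+b^2\sin^2\gamma).\end{aligned}$$

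The elementary inequality $\sin^{-2}\gamma-\gamma^{-2}\ge1/3$ gives $K_\gamma^2\le\frac{\pi^2}4(1-\frac13\sin^2\gamma)$. For a small absolute $\lambda$, the last display is thus at most $2a^2+(\frac{\pi^2}4-\frac12\sin^2\gamma)b^2$. Since $\sin^2\gamma\ge\kappa/2$, the map (11) is locally $k_1$-Lipschitz, where
$$k_1=\tfrac12\sqrt{\pi^2-\kappa}\le\pi/2-\kappa/13 .$$

**Step 4. Extension to $B\times\ell_2$.** On $\mathcal S$ put $W_0(u,y)=(u,Uy)$. Off $\mathcal S$, apply (11) with $\rho=\|w(y)\|$ and put
$$W_0(u,y)=\big(u^+,(\zeta,\ c(y)+\theta w(y))\big),\qquad\theta=\rho^+/\rho .$$
The factor $\theta$ extends to $\rho=0$ as a locally Lipschitz function. It satisfies $0\le\theta\le k_1$, because $\rho^+=0$ at $\rho=0$.

Along a segment, $dc$ has support disjoint from those of $w$ and $dw$ almost everywhere. Let $dw_\perp$ be the part of $dw$ orthogonal to $w$. Then
$$\|dy\|^2=d\rho^2+\|dc\|^2+\|dw_\perp\|^2,$$
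$$\|dW_0\|^2=\|(du^+,d\zeta,d\rho^+)\|^2+\|dc\|^2+\theta^2\|dw_\perp\|^2 .$$
So $W_0$ is locally $k_1$-Lipschitz off $\mathcal S$. The two definitions agree at $\tau=1$ and differ by $O(g)$ everywhere, so $W_0$ is continuous. By the gluing principle, it is $k_1$-Lipschitz.

For $(u,y)\notin\mathcal S$, the second component $y^+$ of the image has $w(y^+)=((\zeta-\eta)_+,\theta w(y))$. By (12),

$$\|w(y^+)\|\ge g(u^+)-\eta.\tag{14}$$

If $\varepsilon=0$, take $W=W_0$. In this case $u^+=u-t\nabla f(u)$ with $t=(1+\delta)(1-m)/(2s^2)\le1$, and $\|y^+\|=mh(u)$. All the claims follow.

**Step 5. Correction when $\varepsilon>0$.** Replacing $f$ by $\varepsilon^{-2}f(\varepsilon\,\cdot)$, we may assume that $\varepsilon=1$. Let $\Psi:[0,\infty)\to[1,\infty)$ be the inverse of $\varphi|_{[1,\infty)}$. Its derivative increases continuously from $0$ to $1$. Put
$$\Delta(u,y)=h(u)-\Psi(\|w(y)\|).$$
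Then $\mathcal S=\{\Delta\le0\}$. By (14), the range of $W_0$ lies in $\{\Delta\le\eta\}$.

For small $\delta_1>0$, consider on $\{h>1/2\}$ the vector field
$$\mathbf n=\Big(\nabla h,\ -\big(\Psi'(\|w\|)-\delta_1\big)_+\frac w{\|w\|}\Big).$$
It satisfies $\|\mathbf n\|\ge\sqrt\kappa$ and $\|\mathbf n-\nabla\Delta\|\le\delta_1$. It is locally Lipschitz, with a constant depending only on $\delta_1$.

Let $\Pi$ be the identity on $\mathcal S$. On $\{0<\Delta\le\eta\}$, where $h>1$, put
$$\Pi z=z-\tfrac32\,\Delta(z)\,\mathbf n(z)/\|\mathbf n(z)\|^2 .$$
The differential of this expression differs from $I-\frac32\mathbf n\otimes\mathbf n/\|\mathbf n\|^2$, which has norm one, by at most $2\delta_1/\sqrt\kappa+O_{\kappa,\delta_1}(\eta)$.

Choose $\delta_1$, and then $\eta=\eta_\kappa$, so small that this error is at most $\kappa/100$ and that $\|\nabla\Delta-\mathbf n(z)\|\le\sqrt\kappa/3$ on the segment $[z,\Pi z]$. The second condition gives $\Delta(\Pi z)\le\Delta(z)-\frac32\cdot\frac23\Delta(z)=0$.

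Hence $W=\Pi\circ W_0$ maps into $\mathcal S$ and agrees with $W_0$ on $\mathcal S$. Apply the gluing argument along the $W_0$-image of a segment. It shows that $W$ has Lipschitz constant at most $k_1(1+\kappa/100)\le\pi/2-\kappa/20$. The map $\Pi$ adds one gradient step in the first component. $\square$

**Theorem 3.** *There are absolute constants $k_*\in(1,\pi/2)$ and $c_*>0$ with the following property. Let $H$ be infinite-dimensional, let $k_*\le k<\pi/2$, and put $\beta=c_*(\pi/2-k)$.*

*(i) Some uniformly $k$-Lipschitzian self-mapping of a bounded closed convex subset of $H$ has a fixed-point set isometric, up to a constant factor, to $([0,1],|\cdot|^\beta)$. No retraction onto this set is Hölder with exponent greater than $\beta$.*

*(ii) There is $c_k>0$ such that, for every $N\ge1$ and every deterministic $N$-evaluation algorithm, there is a uniformly $k$-Lipschitzian $T:H\to H$ with a fixed point in the unit ball for which the output $z$ satisfies*
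$$(1+\|z\|)\,\|z-Tz\|\ge c_kN^{-2\beta}.$$

**Proof.** Put $\kappa=20(\pi/2-k)$ and $\beta=144\kappa/(\lambda c_0)$; this defines $c_*$. Choose $k_*$ so that $\kappa\le\lambda$ and $\beta\le\beta_0$. With $f_0$ from Lemma 5, the function $f=\frac\lambda{36}f_0$ satisfies the hypotheses of Lemma 6. Moreover, $\mathrm{dist}(u,Z)\le c_3h(u)$ with $c_3$ absolute.

**Step 1. Proof of (i).** Take $X=[0,1]$, $\varepsilon=0$ and $T=W$. The map $T$ takes values in $\mathcal S$ and is isometric on $\mathcal S$. So it is uniformly $k$-Lipschitzian. Since $Uy=y$ forces $y=0$, we have $\mathrm{Fix}(T)=Z\times\{0\}$. By (8), this set has the stated metric.

The set $K=\overline{\mathrm{conv}}\,F(P)$ is compact. By Lemma 5(i), it is invariant under $u\mapsto u-t\nabla f(u)$ for $0\le t\le1$. Thus $T$ maps the bounded closed convex set $K\times\{\|y\|\le\max_Kh\}$ into itself. Embed $B\times\ell_2$ in $H$.

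Suppose that a retraction were Hölder with exponent $\beta'>\beta$. Restrict it to the segment joining two distinct fixed points. This gives a nonconstant map $[0,1]\to[0,1]$ that is Hölder with exponent $\beta'/\beta>1$, which is impossible.

**Step 2. The mapping for (ii).** Take $d=N+2$ and $X=\mathbb R^d$. Consider the isometry
$$Sx=(d^{-1/2}-x_d,\ x_1,\dots,x_{d-1}).$$
Its fixed point $x^*=\frac12d^{-1/2}(1,\dots,1)$ has norm $1/2$. Apply Lemma 6 with $\varepsilon=d^{-\beta}/(8c_3)$, and put
$$T=(\hat S\times I)\circ W\quad\text{on }\mathcal H=B\times\ell_2 .$$
Since $\hat S$ preserves $f$, the map $T$ takes values in $\mathcal S$ and equals the isometry $\hat S\times U$ there. So $T$ is uniformly $k$-Lipschitzian. It fixes $(F(x^*,0),0)$, which has norm at most $2$.

Let $\sigma_i$ change the sign of the $i$th coordinate of $\mathbb R^d$. Each $\hat\sigma_i$ is linear, since it fixes $F(0,0)=0$. Put
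$$B_j=\{u\in B:\hat\sigma_iu=u\ \ \forall i>j\},\qquad\mathcal H_j=B_j\times\ell_2\qquad(0\le j\le d).$$
The invariance of $f$ gives $\nabla f(B_j)\subset B_j$, so $W\mathcal H_j\subset\mathcal H_j$. The identity $S\sigma_i=\sigma_{i+1}S$, valid for $i<d$, gives $\hat SB_j\subset B_{j+1}$. Therefore

$$T\mathcal H_j\subset\mathcal H_{j+1}\qquad(0\le j<d).\tag{15}$$

**Step 3. The bound holds on $\mathcal H_N$.** Let $z\in\mathcal H_N$, and write $r=\|z-Tz\|$ and $(u,y)=Tz$. Then $(u,y)\in\mathcal S\cap\mathcal H_{d-1}$. Since $\|Tz-T^2z\|\le2r$, we have
$$\|u-\hat Su\|\le2r,\qquad\|y-Uy\|\le2r,\qquad\|y\|\le\|z\|+r .$$

Suppose first that $h(u)\le\varepsilon$. Choose $x$ with $\|u-F(x,0)\|\le c_3\varepsilon$. By (8) and $\hat\sigma_du=u$,
$$|x-\sigma_dx|^\beta\le2c_3\varepsilon,\qquad|x-Sx|^\beta\le2c_3\varepsilon+2r .$$
The coordinates of $Sx-x$ sum to $d^{-1/2}-2x_d$, so $1/d\le|x-Sx|+|x-\sigma_dx|$. Hence $d^{-\beta}\le4c_3\varepsilon+2r$, which gives $r\ge d^{-\beta}/4$.

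Suppose next that $h(u)>\varepsilon$. Since $(u,y)\in\mathcal S$, some coordinate satisfies $|y_n|>\eta$. Telescoping $y_n^2$ gives
$$\eta^2\le2\|y\|\,\|y-Uy\|\le4r(\|z\|+r).$$
Recall that $\eta=\eta_\kappa d^{-\beta}/(8c_3)$. In both cases, $(1+\|z\|)r$ is at least $N^{-2\beta}$ times a positive constant depending only on $k$.

**Step 4. Hiding the subspaces.** We use the resisting-oracle technique [15]. Let $q_1,\dots,q_N$ be the queries and $q_{N+1}$ the output. We build a linear isometric embedding $\mathcal J:\mathcal H\to H$ in stages, keeping the range of infinite codimension at each stage.

Start with any such embedding of $\mathcal H_0$. On receiving $q_j$, extend $\mathcal J$ to $\mathcal H_j$ so that the image of $\mathcal H_j\ominus\mathcal H_{j-1}$ is orthogonal to $q_1,\dots,q_j$. At the end, embed $\mathcal H_d\ominus\mathcal H_{d-1}$ orthogonally to all the $q_j$.

Then $\mathcal J^*q_j\in\mathcal H_{j-1}$. By (15), the answer $\mathcal JT\mathcal J^*q_j$ is determined at stage $j$. All answers are thus consistent with $\tilde T=\mathcal JT\mathcal J^*$, which is uniformly $k$-Lipschitzian because $\tilde T^n=\mathcal JT^n\mathcal J^*$.

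The point $z=\mathcal J^*q_{N+1}$ lies in $\mathcal H_N$, and
$$\|z\|\le\|q_{N+1}\|,\qquad\|z-Tz\|\le\|q_{N+1}-\tilde Tq_{N+1}\| .$$
So Step 3 gives the bound for the output. Running this step with $\frac12T(2\,\cdot)$ in place of $T$ puts the fixed point in the unit ball and changes only $c_k$. $\square$

Let $H$ be infinite-dimensional. Let $\alpha_{\rm ret}(k)$ be the supremum of the exponents $\alpha'$ for which every uniformly $k$-Lipschitzian self-mapping of a bounded closed convex set has an $\alpha'$-Hölder retraction onto its fixed-point set. Let $\alpha_{\rm alg}(k)$ be the supremum of the exponents $\alpha'$ for which deterministic $N$-evaluation algorithms achieve both inequalities in (7), with one constant $M$, for all $N$ and all uniformly $k$-Lipschitzian $T:H\to H$ having a fixed point.

**Corollary 1.** *For $k_*\le k<\pi/2$, both $\alpha_{\rm ret}(k)$ and $\alpha_{\rm alg}(k)$ lie between $1.4(\pi/2-k)$ and $2c_*(\pi/2-k)$. For $k\ge1$, the guarantee (7) is achievable with some positive exponent if and only if $k<\pi/2$.*

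**Proof.** The lower bounds follow from Lemma 1 and Theorems 1 and 2. With $x_0=0$ and $\|x^*\|\le1$, the second inequality in (7) bounds the output. So Theorem 3 gives the upper bounds. The class of mappings grows with $k$, and hence these bounds exclude every positive exponent when $k\ge\pi/2$. $\square$

**Remark 1.** These results relate to earlier work as follows.

(i) The existence of fixed points for $k<\pi/2$, and the idea of varying an invariant mean to reduce its variance, are due to [11,12]. The contribution here is the exponent (3), its realization by a retraction and by a finite algorithm, and Theorem 3.

(ii) For a single mapping, Theorem 1 extends the Hölder retraction theorem of [13] from $k<\sqrt2$ to $k<\pi/2$. The closing interpolation between $k^j$ and $q^j$ is the standard argument of [13, Lemma 1].

(iii) Unlike the bounds in [4], Theorem 2 needs neither $\sum\theta_n<\infty$ nor $\theta_n\to0$. Unlike gradual expansiveness [6], its hypothesis does not force the expansion to vanish with the residual.

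**Remark 2.** The constant $c_*$ is large, and the exact values of the two optimal exponents are not determined here. We do not treat randomized algorithms. We also do not know whether the factor $1+\|z\|$ can be removed from Theorem 3(ii).

## 4. Applications

We first give a numerical illustration. At Lifshitz's constant $k=\sqrt2$, formula (3) gives $\phi\approx1.061$, $q\approx0.873$ and $\alpha(k)>0.28$. Let $T$ be a uniformly $\sqrt2$-Lipschitzian self-mapping of a closed convex set of diameter one. Then $\mathrm{Fix}(T)$ is a $0.28$-Hölder retract, and a point with residual at most $\varepsilon$ can be found in $O(\varepsilon^{-3.6})$ evaluations, in any dimension.

Next, consider the setting of [1]. Suppose that scheme (2), or any other method, produces a sequence $\{x_n\}$ converging in norm to the solution $x^*\in\mathrm{Fix}(T)$ of the hierarchical variational inequality. Run the algorithm of Theorem 2 from $x_n$ with $N_n$ evaluations, and call the output $z_n$. By (7),
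$$\|z_n-x^*\|\le M\|x_n-x^*\|,\qquad\|z_n-Tz_n\|\le MN_n^{-\alpha'}\|x_n-x^*\| .$$
So $\{z_n\}$ converges to the same solution, with a polynomial bound on its $T$-residual. When $T$ is asymptotically nonexpansive, Lemma 1 allows every $\alpha'<1$, however slowly $\theta_n$ tends to zero. No rate is claimed for the residuals of the other operators in [1].

Finally, Lemma 5 has a consequence for smooth optimization. For every sufficiently large $\varkappa$, there is a function on $\ell_2$ with Lipschitz gradient and Polyak–Łojasiewicz condition number at most $\varkappa$ whose minimizers form an arc of Hausdorff dimension $\gtrsim\varkappa$. To obtain it, take $X=[0,1]$ and $\beta$ a suitable multiple of $1/\varkappa$; the arc $Z$ then has dimension $1/\beta$.

## References

1. Ceng, L.-C.; Qin, X.; Shehu, Y.; Yao, J.-C. Mildly inertial subgradient extragradient method for variational inequalities involving an asymptotically nonexpansive and finitely many nonexpansive mappings. *Mathematics* **2019**, *7*, 881.
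2. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
3. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.
4. Kohlenbach, U.; Leuştean, L. Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces. *J. Eur. Math. Soc.* **2010**, *12*, 71–92.
5. Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **1989**, *5*, 379–416.
6. Diakonikolas, J. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, **2025**.
7. Bravo, M.; Cominetti, R.; Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, **2026**.
8. Goebel, K.; Kirk, W.A. A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. *Studia Math.* **1973**, *47*, 135–140.
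9. Lifshitz, E.A. A fixed point theorem for operators in strongly convex spaces. *Voronež. Gos. Univ. Trudy Mat. Fak.* **1975**, *16*, 23–28. (In Russian)
10. Baillon, J.-B. Quelques aspects de la théorie des points fixes dans les espaces de Banach I. In *Séminaire d'Analyse Fonctionnelle 1978–1979*; École Polytechnique: Palaiseau, France, 1979.
11. Ma, Y. The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799, **2026**.
12. The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space. arXiv:2612.23254, **2026**.
13. Wiśnicki, A. Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces. arXiv:1204.6464, **2012**.
14. Schoenberg, I.J. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **1938**, *44*, 522–536.
15. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
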